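\documentclass[12pt]{amsart}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\1}{\mathbf 1}

\title[Limits of Explicit Solutions]{Limits of Explicit Solutions for Optimal Stopping with Step Rewards and an Absorbing Boundary that Follows the Maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider discounted optimal stopping of a regular diffusion that is absorbed at a floor rising continuously with its running maximum. Egami and Oryu proposed that one scalar maximization gives the value on the diagonal. We determine how many successive comparisons are really needed. The reward is a decreasing step function of the position alone. Its $N$ steps lie between the initial floor and the initial state, and the floor can rise past all of them. An exact solution may use $r$ rounds of polynomial sign tests on the step heights, of total degree $W$ per round. For $1\le r\le(\log_2N)/14$ and every placement of the steps, the least possible $W$ satisfies $\log W\asymp N^{1/r}(\log N)^{1-1/r}$, with absolute constants. With a fixed floor, one round of $N^2$ comparisons is enough. It follows that no formula of bounded depth and polynomial size, built from sums, products, quotients and maxima, gives the value. The same bounds hold without absorption for a family of rewards that are nondecreasing in the maximum.
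\end{abstract}

\maketitle

\noindent{\small\textbf{Key words:} Optimal stopping; running maximum; trailing stop; lower bounds.\\
Mathematics Subject Classification (2020): Primary 60G40. Secondary 60J60, 68Q17.}

\section{Introduction}

Let $X$ be a regular one-dimensional diffusion and $S$ its running maximum, both started at $s$. Given a discount rate $q>0$, we study
\begin{equation}\label{problem}
V=\sup_\tau\E^{s,s}\big[\1_{\{\tau<\zeta\}}e^{-q\tau}g(X_\tau)\big],
\qquad \zeta=\inf\{t\ge0:S_t-X_t>b(S_t)\}.
\end{equation}
This is the problem of Egami and Oryu \cite{EO1}, with no running income and with a reward that does not involve $S$. The maximum enters only through the floor $S-b(S)$, which we take to be continuous and strictly increasing in $S$.

Proposition 3.1 of \cite{EO1} represents the value as a supremum over threshold curves. Corollary 3.1 and Proposition 3.2 there go further and state formulas of the type
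\begin{equation}\label{local}
V=\sup_{0\le z\le b(s)}c(s,z)\,g(s-z),
\end{equation}
with a factor $c$ that does not depend on $g$. When the floor rises, no formula of this type is correct, as a small example in Section \ref{sec:gbm} shows. One may still hope to repair \eqref{local} by adding a few sums, products and inner maximizations. We ask how far such a repair can go.

We take for $g$ a portfolio of $N$ digital puts. Their strikes lie between the initial floor and $s$, and the floor can rise past all of them. Then $g$ is a step function with heights $0<g_1<\dots<g_N$, and \eqref{local} reads $\max_jc_jg_j$. It is evaluated by one round of comparisons among linear functions of the heights. We allow $r$ rounds. In each round one may test the signs of any polynomials in the heights whose degrees add up to at most $W$, and at the end one may apply any differentiable function. Let $W_r$ be the least $W$ for which $V$ can be obtained exactly. Our main result, Proposition \ref{main}, is
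\begin{equation}\label{bounds}
2^{-11}N^{1/r}(\log N)^{1-1/r}\ \le\ \log W_r\ \le\ 13\,N^{1/r}(\log N)^{1-1/r},
\qquad 1\le r\le\frac{\log N}{14}.
\end{equation}
All logarithms are to base two. The constants do not depend on the diffusion, the floor or the strikes.

Thus one round needs exponential size, just like the search over all threshold rules. Polynomial size needs order $\log N$ rounds, and that many are enough. In particular, no expression with a fixed number of sums, products, quotients and maxima over the strikes gives $V$ for all $N$, whatever its coefficients (Corollary \ref{formula}). With a fixed floor, \eqref{local} is correct for these rewards, so the whole effect is due to the movement of the boundary. The bounds use no unproved complexity assumption. They concern the form of an exact solution valid for all heights. They do not cover approximations, or comparisons between transcendental functions of the heights.

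The proof starts from a recursion of $N$ steps for $V$. Near a suitable reward, this recursion is a chain of two-slope maps with freely adjustable offsets. We then show that after any round of tests there is a region on which all the answers are constant, and on which a shorter chain remains entirely undecided. To lose no logarithmic factor, we use maps with more slopes, placed on finer scales, against the later rounds.

For stopping problems involving the maximum, the boundary is usually described by a differential equation; see Peskir \cite{P}, Guo and Zervos \cite{GZ}, and Rodosthenous and Zervos \cite{RZ}. Leung and Zhang \cite{LZ} solve a trailing stop problem for smooth increasing rewards under a single sign change condition, and find that one selling level is optimal. The later paper \cite{EO2} of Egami and Oryu works without absorption. Our recursion combines the concavity method of Dayanik and Karatzas \cite{DK} with the level-by-level approach of Alvarez and Matom\"aki \cite{AM} and \cite{EO1}, and its verification uses martingales of Az\'ema--Yor type \cite{AY}. We claim no novelty for these tools. We know of no earlier bound like \eqref{bounds} for this problem.

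Counting rounds of tests goes back to Valiant \cite{V} and Yao \cite{Y}. Mulmuley and Shah \cite{MS} obtain a logarithmic bound on parallel time for shortest paths by counting the linear pieces of a parametric problem; see also \cite{GR}. Our argument instead removes one round at a time by a restriction, in the spirit of H\aa stad \cite{H}. That the product of the tests must vanish on the faces it detects is a standard idea; see \cite{GKV}. Our upper bound composes maps along a tree, as in Kogge and Stone \cite{KS} and, for piecewise affine maps, in \cite{scan}.

Section 2 describes the model. Section 3 solves the problem and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats closed formulas, the problem without absorption, and an example.

\section{Mathematical Model}

The process $X$ solves $dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t$ on an open interval $\II$ whose endpoints it does not reach. The coefficients are continuous and $\sigma>0$. We put $X_0=s$ and $S_t=\max_{u\le t}X_u$. The function $b$ is positive, and the floor $a(m):=m-b(m)$ is continuous and strictly increasing on $\II$.

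Fix $N\ge2$ strikes in $\II$ with
\[
a(s)<x_N<\dots<x_1<s,\qquad x_1<\sup_{m\in\II}a(m),
\]
and put $x_{N+1}=-\infty$. Define $s_j$ by $a(s_j)=x_j$ for $j\le N$, and put $s_{N+1}=s$. Then $s_1>\dots>s_N>s_{N+1}$, and the strike $x_j$ is lost when the maximum passes $s_j$. The reward is
\[
g(x)=\sum_{j=1}^Ng_j\1_{\{x_{j+1}<x\le x_j\}},\qquad
g=(g_1,\dots,g_N)\in\G:=\{0<g_1<\dots<g_N\}.
\]
All data other than the heights are fixed, and we write $V(g)$ for the value \eqref{problem}. These assumptions are in force throughout.

\subsection{Solutions in Rounds}
Let $U\subset\R^n$ and $f:U\to\R$. We call $f$ \emph{$(0,W)$-explicit on $U$} if it is the restriction of a function differentiable on an open set containing $U$. For $r\ge1$, we call $f$ \emph{$(r,W)$-explicit on $U$} if there are finitely many nonconstant polynomials such that
\begin{itemize}
\item their degrees add up to at most $W$, and
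\item $f$ is $(r-1,W)$-explicit on each cell into which their signs $(-,0,+)$ divide $U$.
\end{itemize}
We denote by $W_r$ the least integer $W$ for which $V$ is $(r,W)$-explicit on $\G$.

The tests of a round may depend in any way on the earlier answers. Their coefficients are arbitrary real numbers, so integrals and special functions of the fixed data cost nothing. The expected reward of a fixed stopping time is linear in $g$. Hence a procedure that names an optimal stopping time on each final cell also makes $V$ explicit, and our lower bound applies to it.

Two properties follow from the definition by induction on $r$.
\begin{itemize}
\item[(E1)] Explicitness is preserved by restriction to a subset, by an affine substitution of the variables, and by applying an affine function to the values.
\item[(E2)] If $f$ is $(r,W)$-explicit on $U$ and $r\ge1$, there is a nonzero polynomial $p$ of degree at most $W$ such that $f$ is $(r-1,W)$-explicit on every connected subset of $U$ on which $p$ has no zero.
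\end{itemize}
In (E1), tests that become constant are dropped. In (E2), $p$ is the product of the tests of the first round.

\subsection{Facts about Diffusions}
Let $\psi$ and $\varphi$ be the increasing and the decreasing positive fundamental solutions of $\frac12\sigma^2f''+\mu f'=qf$, and let $F=\psi/\varphi$. The processes $e^{-qt}\psi(X_t)$ and $e^{-qt}\varphi(X_t)$ are local martingales. For $x<s$, the expected discount factor at the first visit to $x$ is $\varphi(s)/\varphi(x)$; see \cite{IM}. We put
\[
u_j=F(x_j),\qquad v_j=F(s_j),\qquad h_j=g_j/\varphi(x_j),
\]
so that $u_N<\dots<u_1<v_{N+1}<\dots<v_1$.

\begin{remark}
If the floor is removed, or held at $a(s)$, the value is $\varphi(s)\max_jh_j$. Indeed, the supermartingale $e^{-qt}\varphi(X_t)\max_jh_j$ dominates the discounted reward, and waiting for the best strike attains the bound. This value is $(1,N^2)$-explicit.
\end{remark}

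\section{Explicit Solution}

\subsection{Value and Optimal Strategy}
For $1\le i\le j\le N$ and $w\in\R$, define
\[
R_{j,i}(w)=w+(v_j-v_{j+1})\frac{h_i-w}{v_j-u_i},\qquad R_j(w)=\max_{i\le j}R_{j,i}(w).
\]
Thus $R_{j,i}(w)$ is the height at $v_{j+1}$ of the line through $(u_i,h_i)$ and $(v_j,w)$. It is affine in $w$. Its slope lies in $(0,1)$ and does not depend on $g$, and its intercept is linear in $g$.

Suppose that $j<N$ and that $i$ attains the maximum in $R_j(w)$. The corresponding line passes through $(v_{j+1},R_j(w))$ and lies on or above all the points $(u_l,h_l)$, $l\le j$. So $i$ is still the best of these indices at the next step, with the same line. Therefore
\begin{equation}\label{keep}
\text{either $i$ or $j+1$ attains the maximum in }R_{j+1}(R_j(w)).
\end{equation}
In particular, the sequence $w_1=0$, $w_{j+1}=R_j(w_j)$ satisfies, with $p_0=0$,
\begin{equation}\label{rec}
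p_j=\max\Big\{p_{j-1},\frac{h_j-w_j}{v_j-u_j}\Big\},\qquad
w_{j+1}=w_j+(v_j-v_{j+1})p_j .
\end{equation}
The line used at step $j$ is $L_j(y)=w_j+p_j(v_j-y)$. Note that $p_j>0$ and $w_j\ge0$ for $j\ge1$.

Let $T_j=\inf\{t:X_t>s_j\}$ for $j\le N$, and $T_{N+1}=0$. By regularity, $T_j$ is almost surely the first visit to $s_j$. Given indices $i_j\le j$, the associated \emph{threshold rule} stops at the first time $t$ such that $T_{j+1}\le t<T_j$ and $X_t=x_{i_j}$ for some $j$.

\begin{proposition}\label{value}
The threshold rule with indices $i_1,\dots,i_N$ has expected reward
\[
\varphi(s)\,R_{N,i_N}\circ\dots\circ R_{1,i_1}(0).
\]
Moreover, $V(g)=\varphi(s)w_{N+1}$, and the rule is optimal if each $i_j$ attains the maximum in $R_j(w_j)$.
\end{proposition}

\begin{proof}
Put $\tilde w_1=0$ and $\tilde w_{j+1}=R_{j,i_j}(\tilde w_j)$. Let $\tilde L_j$ be the line through $(u_{i_j},h_{i_j})$ and $(v_j,\tilde w_j)$. Define
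\begin{equation}\label{mart}
M_t=e^{-qt}\varphi(X_t)\tilde L_j(F(X_t))\quad\text{for }T_{j+1}\le t<T_j,
\qquad M_t=0\quad\text{for }t\ge T_1 .
\end{equation}
Each function $\varphi\cdot(\tilde L_j\circ F)$ is a linear combination of $\varphi$ and $\psi$. Also $\tilde L_j(v_j)=\tilde L_{j-1}(v_j)$ for $j\ge2$, and $\tilde L_1(v_1)=0$. Hence $M$ is a continuous local martingale, with $M_0=\varphi(s)\tilde w_{N+1}$.

Let $\tau$ be the threshold rule. Until $\tau\wedge T_1$ the process stays in $[x_N,s_1]$. So this time is finite almost surely and $M$ is bounded up to it. If $t\le\tau$ and $T_{j+1}\le t<T_j$, then $X_t\ge x_j>a(S_t)$. Thus $\tau<\zeta$ on $\{\tau<T_1\}$, and $M_{\tau\wedge T_1}$ is exactly the discounted reward of $\tau$. Optional sampling gives the first claim.

Now choose maximizing indices, so that $\tilde L_j=L_j$. Then $M\ge0$, so $M$ is a supermartingale. Suppose $T_{j+1}\le t<T_j\wedge\zeta$. Then $X_t>x_{j+1}$. Either $g(X_t)=0$, or $x_{i+1}<X_t\le x_i$ for some $i\le j$. In the second case, since $\varphi$ and $L_j$ are decreasing,
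\begin{equation}\label{dom}
\varphi(X_t)L_j(F(X_t))\ge\varphi(x_i)L_j(u_i)\ge g_i .
\end{equation}
For $T_1\le t<\zeta$ we have $X_t>x_1$ and $g(X_t)=0$. So $M_t\ge\1_{\{t<\zeta\}}e^{-qt}g(X_t)$ for all $t$, and no stopping time earns more than $M_0$.
\end{proof}

\subsection{Solution in $r$ Rounds}\label{sec:upper}
The recursion \eqref{rec} makes $N$ comparisons, each depending on the one before. We can use fewer rounds by making more comparisons in each. From now on,
\[
K:=(N/\log N)^{1/r},\qquad\text{so that}\quad K\log N=N^{1/r}(\log N)^{1-1/r}.
\]

\begin{proposition}\label{upper}
For every $r\ge1$ we have $\log W_r\le13K\log N$. Linear tests suffice, and they also identify an optimal threshold rule.
\end{proposition}

\begin{proof}
A \emph{block} is a composition $R_l\circ\dots\circ R_j$ of consecutive maps. An \emph{entry} of the block is a composition $R_{l,i_l}\circ\dots\circ R_{j,i_j}$. It is affine in $w$, with constant slope and with intercept linear in $g$. By monotonicity, a block is the maximum of its entries. Each $R_j$ is an increasing bijection with at most $N-1$ kinks, so a block has at most $N^2$ affine pieces.

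Suppose that a block is the maximum of a known list of $D$ entries. View these as points (slope, intercept) in the plane. Discard an entry in either of the following cases:
\begin{itemize}
\item another entry of the same slope has a larger intercept, or has the same intercept and comes earlier in the list;
\item it lies on or below the chord joining an entry of smaller slope to one of larger slope.
\end{itemize}
The survivors are the vertices of the upper convex hull, one for each affine piece of the block. They are determined by at most $D^3$ linear tests in $g$: we compare all pairs of intercepts, and make one chord test for each triple with distinct slopes.

In the first round, divide $R_1,\dots,R_N$ into blocks of length $n_0=\lceil K\log N\rceil$, the last possibly shorter. By \eqref{keep}, each block is the maximum of those entries in which every index $i_l$ after the first equals $i_{l-1}$ or $l$. There are at most $N2^{n_0-1}\le N^{2K}$ of them. Prune all these lists.

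In each later round, merge the blocks in consecutive groups of $k=\lceil K\rceil$, the last possibly smaller. Composing the survivors gives lists of at most $N^{2k}\le N^{4K}$ entries, which we prune again. Every round uses at most $N\cdot N^{12K}\le N^{13K}$ tests.

Since $n_0k^{r-1}\ge N$, there is only one block in round $r$. Its largest intercept is $w_{N+1}$, and the comparisons of that round identify an entry attaining it. Proposition \ref{value} completes the proof.
\end{proof}

\section{Lower Bound}

\subsection{Reduction to a Chain}
An \emph{$m$-gate} is a convex piecewise affine map $\R\to\R$ with exactly $m$ slopes, all positive. Given gates $f_1,\dots,f_G$ and \emph{offsets} $y\in\R^G$, define the \emph{chain}
\[
\Phi(f_1,\dots,f_G;y)=z_G,\qquad\text{where }z_0=0,\quad z_i=f_i(z_{i-1}+y_i).
\]
The value function contains a chain of length $n:=\lfloor N/2\rfloor$.

\begin{lemma}\label{embed}
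There are $2$-gates $\rho_l(z)=\max\{\lambda_l^-z,\lambda_l^+z\}$, $1\le l\le n$, an affine map $y\mapsto g(y)$ from $\R^n$ to $\R^N$, and constants $c_0$ and $c_1>0$ such that, for all $y$ near $0$,
\[
g(y)\in\G\qquad\text{and}\qquad V(g(y))=c_0+c_1\Phi(\rho_1,\dots,\rho_n;y).
\]
\end{lemma}

\begin{proof}
Put $p_j^*=\lceil j/2\rceil$, $w_1^*=0$, and
\[
w^*_{j+1}=w_j^*+(v_j-v_{j+1})p_j^*,\qquad h_j^*=w_j^*+(v_j-u_j)p_j^* .
\]
For $h=h^*$, the recursion \eqref{rec} produces $p^*$ and $w^*$. We have $h_1^*>0$, and for $j\ge2$
\[
h_j^*=L_j(u_j)\ge L_{j-1}(u_j)>L_{j-1}(u_{j-1})=h_{j-1}^* .
\]
Since $\varphi(x_j)$ also increases with $j$, the heights $g_j^*=\varphi(x_j)h_j^*$ form a point of the open set $\G$.

At $h^*$, the two terms of the maximum in \eqref{rec} are equal for even $j$. For odd $j$ the second is strictly larger, and it stays so for $h$ near $h^*$. Write $\Delta$ for the deviation from the starred values. For $j=2l-1<N$, two steps of \eqref{rec} give
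\[
\Delta w_{j+2}=\max\big\{\lambda_l^-\Delta w_j+(1-\lambda_l^-)\Delta h_j,\ \
\lambda_l^+\Delta w_j+\gamma_l\Delta h_j+\gamma_l'\Delta h_{j+1}\big\}.
\]
Here $\gamma_l$ is a constant, $\gamma_l'=(v_{j+1}-v_{j+2})/(v_{j+1}-u_{j+1})>0$, and
\[
\lambda_l^-=\frac{v_{j+1}-u_j}{v_j-u_j}\cdot\frac{v_{j+2}-u_j}{v_{j+1}-u_j},\qquad
\lambda_l^+=\frac{v_{j+1}-u_j}{v_j-u_j}\cdot\frac{v_{j+2}-u_{j+1}}{v_{j+1}-u_{j+1}} .
\]
The ratio $(v_{j+2}-u)/(v_{j+1}-u)$ is strictly decreasing in $u<v_{j+2}$, so $0<\lambda_l^-<\lambda_l^+<1$. Choose $\Delta h_j$ and $\Delta h_{j+1}$, linearly in $y_l$, so that
\[
(1-\lambda_l^-)\Delta h_j=\lambda_l^-y_l,\qquad
\gamma_l\Delta h_j+\gamma_l'\Delta h_{j+1}=\lambda_l^+y_l .
\]
Then $\Delta w_{j+2}=\rho_l(\Delta w_j+y_l)$. If $N$ is odd, put $\Delta h_N=0$; the last step then multiplies $\Delta w_N$ by a positive constant. The lemma now follows from Proposition \ref{value}.
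\end{proof}

For a gate $f$ and a \emph{scale} $\varepsilon>0$, write $f^\varepsilon(z)=\varepsilon f(z/\varepsilon)$. Any $m-1$ consecutive maps $\rho_l,\dots,\rho_{l+m-2}$ form an $m$-gate
\begin{equation}\label{group}
f(z)=\rho_{l+m-2}\big(1+\cdots\rho_{l+1}(1+\rho_l(z))\cdots\big).
\end{equation}
Indeed, the argument of each $\rho$ is an increasing bijection of $z$, and $f$ has a kink exactly where one of these arguments vanishes. These $m-1$ points are distinct, because all later arguments are positive when one argument is zero. Replacing the internal offsets $1$ by $\varepsilon$ turns $f$ into $f^\varepsilon$.

\subsection{Removing One Round}
Fix $W$. We call a list of gates $(f_1,\dots,f_G)$ \emph{$r$-hard} if, for every finite set $A\subset(0,\infty)^G$ of multipliers, there are scales $\varepsilon\in(0,\infty)^G$ and a radius $\theta>0$ such that none of the functions
\[
\Phi(\alpha_1f_1^{\varepsilon_1},\dots,\alpha_Gf_G^{\varepsilon_G};\,\cdot\,),\qquad\alpha\in A,
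\]
is $(r,W)$-explicit on $[-\theta,\theta]^G$. The multipliers will account for the slopes of gates removed in earlier rounds.

Multiplying all scales and offsets by $\eta>0$ multiplies the chain by $\eta$. So if $(\varepsilon,\theta)$ works for $A$, then $(\eta\varepsilon,\eta\theta)$ works too. A single $2$-gate is $0$-hard, because it has a kink.

\begin{lemma}\label{round}
Let $(f_1,\dots,f_G)$ be $r$-hard and let $m^k>W$. Insert $k$ arbitrary $m$-gates immediately before each $f_i$. The resulting list is $(r+1)$-hard.
\end{lemma}

\begin{proof}
Let $A$ be a finite set of multipliers for the long list. We give every inserted gate the scale $1$. The scales of the $f_i$ will be chosen in Step 3.

\emph{Step 1: many hyperplanes.} Fix $\alpha\in A$. Let $y_i$ be the offset of $f_i$, and let $\xi_i\in\R^k$ be the offsets of the gates inserted before it. Let $H_i(\xi_i)$ be the chain of these $k$ gates, with their multipliers. If they receive the input $z$ instead of $0$, their output is $H_i(\xi_i+ze_1)$, where $e_1$ is the first unit vector. Call $\xi_i$ \emph{regular} if none of them is evaluated at a kink when the input is $0$.

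The map from $\xi_i$ to the arguments of the $k$ gates is triangular and is a homeomorphism of $\R^k$. Hence each of the $m^k$ choices of slopes occurs on a nonempty open set of regular points, and $H_i$ is affine on that set. The $l$th coordinate of its gradient is the product of the slopes of gates $l,\dots,k$, multipliers included. Different choices therefore give different gradients. Consequently
\[
Z_i=\{(\xi_i,y_i):\ \xi_i\text{ is regular},\ y_i=-H_i(\xi_i)\}\subset\R^{k+1}
\]
contains a nonempty relatively open part of each of $m^k$ distinct hyperplanes.

A polynomial vanishing on $Z_i$ is divisible by the equations of all these hyperplanes. If its degree is at most $W$, it is zero. Applying this to one group of variables $(\xi_i,y_i)$ at a time, we see that no nonzero polynomial of degree at most $W$ vanishes on $Z_1\times\dots\times Z_G$.

\emph{Step 2: a uniform neighbourhood.} The polynomials of degree at most $W$ form a finite-dimensional space. So there is a finite set $\Omega_\alpha\subset Z_1\times\dots\times Z_G$ such that $\|p\|=\max_{\Omega_\alpha}|p|$ is a norm on this space. Its unit ball is equicontinuous on bounded sets. Considering a point where $|p|$ attains $\|p\|$, we obtain $\delta>0$ with the following property:
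\begin{equation}\label{cube}
\parbox{0.8\textwidth}{for every nonzero $p$ of degree at most $W$ there is $\omega\in\Omega_\alpha$ such that $p$ has no zero on the closed cube of radius $\delta$ about $\omega$.}
\end{equation}
Since $A$ is finite, one $\delta$ serves all $\alpha\in A$. Neither $\delta$ nor the sets $\Omega_\alpha$ depend on the scales of the $f_i$.

\emph{Step 3: the short chain reappears.} For $\alpha\in A$ and $\omega=(\xi_i,y_i)_{i\le G}\in\Omega_\alpha$, put $\beta_i=\partial_1H_i(\xi_i)>0$ and $\beta_{G+1}=1$. Let $\bar\alpha_i$ be the multiplier that $\alpha$ assigns to $f_i$, and set $\alpha_i'=\beta_{i+1}\bar\alpha_i$. The vectors $\alpha'$ obtained from all pairs $(\alpha,\omega)$ form a finite set $A'$. Let $(\varepsilon,\theta)$ work for $A'$ in the definition of $r$-hardness. Give $f_i$ the scale $\eta\varepsilon_i$, where $\eta>0$ is small.

Fix a pair $(\alpha,\omega)$. In the long chain, hold the $\xi_i$ at their values in $\omega$, and give $f_i$ the offset $y_i+y_i'$ with $|y_i'|\le\eta\theta$. Let $z_i$ be the output of $\bar\alpha_if_i^{\eta\varepsilon_i}$, and let $z_0=0$. Suppose that $z_{i-1}=O(\eta)$, uniformly in $y'$. Since $H_i$ is affine near $\xi_i$, for small $\eta$ the argument of this gate is
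\[
H_i(\xi_i+z_{i-1}e_1)+y_i+y_i'=\beta_iz_{i-1}+y_i' .
\]
This is $O(\eta)$, and so $z_i=O(\eta)$ as well. By induction, the numbers $z_i'=\beta_{i+1}z_i$ satisfy $z_i'=\alpha_i'f_i^{\eta\varepsilon_i}(z_{i-1}'+y_i')$. On this slice the long chain therefore equals
\begin{equation}\label{short}
\Phi(\alpha_1'f_1^{\eta\varepsilon_1},\dots,\alpha_G'f_G^{\eta\varepsilon_G};y'),\qquad y'\in[-\eta\theta,\eta\theta]^G .
\end{equation}
Choose $\eta$ so small that this holds for all the finitely many pairs $(\alpha,\omega)$, and that $\eta\theta\le\delta$.

\emph{Step 4: conclusion.} Take a cube centred at the origin that contains the cubes of radius $\delta$ about all points of all the sets $\Omega_\alpha$. Suppose that, for some $\alpha\in A$, the long chain is $(r+1,W)$-explicit on it. By (E2) and \eqref{cube}, it is $(r,W)$-explicit on the cube of radius $\delta$ about some $\omega\in\Omega_\alpha$. By (E1), the function \eqref{short} is then $(r,W)$-explicit. This is impossible, because $(\eta\varepsilon,\eta\theta)$ works for $A'$.
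\end{proof}

\subsection{General Bound}
It remains to apply Lemma \ref{round} $r$ times using no more than $n$ maps $\rho_l$.

\begin{proposition}\label{main}
Under the assumptions of Section 2, for every integer $r$ with $1\le r\le(\log N)/14$,
\[
2^{-11}N^{1/r}(\log N)^{1-1/r}\le\log W_r\le13\,N^{1/r}(\log N)^{1-1/r}.
\]
\end{proposition}

\begin{proof}
The upper bound is Proposition \ref{upper}. For the lower bound, note that $N\ge2^{14}$ and $K^r=N/\log N\ge\sqrt N$. Hence $K\ge2^7$. Put
\[
\nu=\lfloor\log(K/64)\rfloor\ge1,\qquad\Lambda=r\nu2^\nu .
\]
We have $2^\nu\ge K/128$ and $8\nu\ge\nu+7\ge\log K$. So $r\nu\ge(\log N)/16$ and $\Lambda\ge2^{-11}K\log N$. We shall show that $V$ is not $(r,W)$-explicit if $W<2^\Lambda$.

Start with one $2$-gate and perform the insertion of Lemma \ref{round} $r$ times. The $i$th insertion uses
\[
m_i=2^{\nu(r-i)},\quad k_i=\Big\lceil\frac{r2^\nu}{r-i}\Big\rceil\quad(i<r),
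\qquad m_r=2,\quad k_r=\Lambda .
\]
In every case $m_i^{k_i}\ge2^\Lambda>W$. This prescribes the number of slopes at each position of a list, and every list of gates with these numbers of slopes is $r$-hard.

After $i$ insertions the list has $G_i=\prod_{l\le i}(k_l+1)$ gates. By \eqref{group}, the final list can be formed from
\[
n'=1+\sum_{i=1}^rG_{i-1}k_i(m_i-1)\le\sum_{i=1}^rG_im_i
\]
consecutive maps $\rho_l$. For $l<r$ we have $k_l+1\le2^{\nu+1}r/(r-l)$. Since $r^{r-1}/(r-1)!\le e^r$, it follows that $G_i\le(2e)^r2^{\nu i}$ for $0\le i<r$. Therefore
\[
G_im_i\le(2e\,2^\nu)^r\quad(i<r),\qquad G_rm_r\le4\Lambda G_{r-1}\le4r\nu(2e\,2^\nu)^r .
\]
Using $r\nu\le\log N$ and $2^\nu\le K/64$, we get
\[
n'\le5r\nu(2e\,2^\nu)^r\le5(e/32)^rK^r\log N\le\frac{5e}{32}N\le n .
\]

Now suppose that $V$ is $(r,W)$-explicit on a neighbourhood of $g^*=g(0)$. By Lemma \ref{embed} and (E1), so is $\Phi(\rho_1,\dots,\rho_n;\cdot)$ near $0$. This function is positively homogeneous, so it is $(r,W)$-explicit on every cube.

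Set the first $n-n'$ offsets to zero. Group the last $n'$ maps as in \eqref{group} into gates $f_1,\dots,f_{G_r}$ with the prescribed numbers of slopes, and fix the internal offsets of the $i$th group at $\varepsilon_i$. By (E1), the chain $\Phi(f_1^{\varepsilon_1},\dots,f_{G_r}^{\varepsilon_{G_r}};\cdot)$ is $(r,W)$-explicit on every cube, for all scales $\varepsilon$. This contradicts $r$-hardness with $A=\{(1,\dots,1)\}$.
\end{proof}

\begin{remark}
If $W_r\le N^c$ with $c\ge1$, then either $r>(\log N)/14$ or $K\le2^{11}c$. In both cases $r$ is at least a positive multiple of $\log N$, depending only on $c$. Conversely, Proposition \ref{upper} gives $W_r\le N^{26}$ for $r=\lceil\log N\rceil$.
\end{remark}

\section{Application}

\subsection{Closed Formulas}
By a \emph{formula} we mean a finite directed acyclic graph whose inputs are $g_1,\dots,g_N$ and real constants. Every other node takes the sum, product, maximum or minimum of any number of earlier nodes, or the sign or reciprocal of one, with $1/0:=0$. Intermediate results may be reused. The \emph{size} is the number of nodes and edges, and the \emph{depth} is the length of a longest path.

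A written expression with a fixed number of these operations, whose indices range over subsets of $\{1,\dots,N\}$, is a formula of bounded depth and polynomial size.

\begin{corollary}\label{formula}
If a formula of size $D$ and depth $d$, with $1\le d\le(\log N)/14$, equals $V$ on $\G$, then
\[
\log D\ge\frac{N^{1/d}(\log N)^{1-1/d}}{2^{11}(d+2)} .
\]
In particular, formulas of polynomial size need depth at least $(1-o(1))\log N/\log\log N$. Conversely, for $1\le r\le\log N$ there is a formula for $V$ of depth $O(r)$ with $\log D=O(N^{1/r}(\log N)^{1-1/r})$.
\end{corollary}

\begin{proof}
We evaluate one layer per round. Suppose that, on a cell obtained after $i<d$ rounds, every node of depth at most $i$ equals a ratio $P/Q$ of polynomials of degree at most $D^i$, where $Q$ has no zero on the cell. This is true for $i=0$.

Test all these $P$ and $Q$, and the polynomial $PQ'-P'Q$ for every pair of nodes. The degrees add up to at most $2D^{i+1}+D^{i+2}\le D^{d+2}$. The answers determine the signs and the order of the nodes. They therefore settle every maximum, minimum, sign and reciprocal in the next layer. A sum or product of at most $D$ ratios has numerator and denominator of degree at most $D^{i+1}$. By induction, $V$ is $(d,D^{d+2})$-explicit, and Proposition \ref{main} gives the inequality.

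For polynomial size, either $d>(\log N)/14$ or $(N/\log N)^{1/d}=O(\log N)$. This gives the bound on the depth.

For the converse, follow the proof of Proposition \ref{upper}, storing each entry as its slope and intercept. Composing entries takes one layer of products and one of sums. The indicator $\chi_l$ that entry $l$ survives is a product of indicators of sign conditions on pairs and triples of entries.

Store the survivors in $N^2$ slots, repeating the last one. Slot $i$ is the sum over $l$ of entry $l$ multiplied by $\chi_l$ and by the indicator of
\[
\sum_{l'\le l}\chi_{l'}=\min\Big\{i,\sum_{l'}\chi_{l'}\Big\}.
\]
Each round thus has bounded depth and size $N^{O(K)}$. A final maximum of the intercepts gives $w_{N+1}$.
\end{proof}

\subsection{Without the Absorbing Boundary}
The formulas of \cite{EO1,EO2} are also meant for rewards that increase with the maximum, with no absorption. The obstruction is present there too. Let $\kappa=1/(\varphi(x_1)(v_N-u_1))$. For $g\in\G$ with $g_N<1$, and for $m\ge\max\{x,s\}$, define
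\[
\hat g(x,m)=\sum_{j=1}^Ng_j\1_{\{x_{j+1}<x\le x_j,\ m<s_j\}}
+\kappa\sum_{j=1}^N\Big(\psi(x)\1_{\{m<s_j\}}+v_j\varphi(x)\1_{\{m\ge s_j\}}\Big).
\]

\begin{corollary}
The reward $\hat g$ is positive and nondecreasing in $m$, and
\[
\sup_\tau\E^{s,s}\big[\1_{\{\tau<\infty\}}e^{-q\tau}\hat g(X_\tau,S_\tau)\big]=V(g)+\kappa N\psi(s).
\]
Proposition \ref{main} and Corollary \ref{formula} hold for this value, as a function on $\G\cap\{g_N<1\}$.
\end{corollary}

\begin{proof}
When $m$ reaches $s_j$ and $x<s_j$, the reward changes by
\[
\kappa\varphi(x)(v_j-F(x))-g_j\1_{\{x_{j+1}<x\le x_j\}}.
\]
The first term is positive, and it is at least $1$ for $x\le x_1$. This proves monotonicity.

Evaluate $\hat g$ along $(X,S)$ and discount it. The second sum, with its factor $\kappa$, becomes a positive continuous local martingale $M'$, because $\psi(s_j)=v_j\varphi(s_j)$. It starts at $\kappa N\psi(s)$. By \eqref{dom}, the first sum is at most the process $M$ of \eqref{mart} for an optimal threshold rule $\tau$. So the value is at most $M_0+M_0'$.

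The time $\tau\wedge T_1$ attains this bound, since both processes are bounded up to it and the discounted first sum equals $M$ there. Finally, $V$ is positively homogeneous. So explicitness on $\G\cap\{g_N<1\}$ implies explicitness near $g^*$, which is all that the lower bound used.
\end{proof}

\subsection{Geometric Brownian Motion}\label{sec:gbm}
Let $dX_t=X_t\,dB_t$ and $q=1$, so that $\psi(x)=x^2$, $\varphi(x)=1/x$ and $F(x)=x^3$. Take the proportional floor $a(m)=m/4$, the initial state $s=3$, and the strikes $x_1=2$, $x_2=1$. The hypotheses of Corollary 3.1 and Proposition 3.2 of \cite{EO1} are satisfied.

Here $(u_1,u_2)=(8,1)$, $(v_1,v_2,v_3)=(512,64,27)$ and $(h_1,h_2)=(2g_1,g_2)$. The recursion \eqref{rec} gives $w_2=16g_1/9$ and
\[
V(g)=\max\Big\{\frac{485}{756}\,g_1,\ \frac{416\,g_1+333\,g_2}{1701}\Big\}.
\]
When $g_2>73g_1/36$, it is optimal to wait for the price $1$ while $S<4$, and for the price $2$ while $4\le S<8$.

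For $g=(1,3)$ the value is $1415/1701$, whereas Corollary 3.1 of \cite{EO1} gives $\max\{2g_1/3,g_2/3\}=1$. No other factor in \eqref{local} can help. On the region $g_2>73g_1/36$ both partial derivatives of $V$ are positive, and this is impossible for a function $\max\{c_1g_1,c_2g_2\}$.

\end{document}
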